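\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\theta^\star}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\Xt}{\widetilde X}
\newcommand{\op}{\mathrm{op}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\SP}{\mathsf{Parity}}
\newcommand{\PH}{\mathsf{Phase}}
\newcommand{\ppipp}{\texttt{PPI++}}

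\title{The Statistical Price of Efficient Prediction-Powered Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fixed dimension, \ppipp{} makes prediction-powered inference computationally efficient without losing statistical power. We show that in high dimensions no method can do this, assuming that noisy sparse parities are hard to learn. The target is one coefficient of a possibly misspecified logistic regression with $d$ sub-Gaussian covariates. With $n$ labels, plentiful unlabeled data and predictions of error $\eps$, we prove that the minimax rate is $\eps/\sqrt n+\eps^2\min\{1,\sqrt d/n\}$. Root-$n$ inference is therefore possible whenever $d=O(n)$. For fixed $\eps$, however, no polynomial-time procedure attains \emph{any} polynomial rate once $d\gg n/\log n$, and none is consistent once $d\ge n^{1+\Omega(1)}$, however much unlabeled data it is offered. Accurate predictions remove the barrier: when $\eps=n^{-b}$ with $0<b\le1$, a higher-order version of one-step PPI attains the minimax rate in time $n^{O(1/b)}$.
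\end{abstract}

\section{Introduction}

A study that relies on machine-learning predictions usually has few labels and many measured covariates. Its conclusion often rests on a single regression coefficient, with the other covariates included as controls. The analyst wants an interval for this coefficient that is valid, short, and feasible to compute.

Prediction-powered inference (PPI)~\cite{PPI} provides validity for arbitrary predictions, but its general construction searches over the whole parameter space. Angelopoulos, Duchi and Zrnic~\cite{PPIpp} introduced \ppipp, which replaces the search by a convex program for generalized linear models. They proved that the fast and slow confidence sets are asymptotically equivalent, so that tractability costs no power. Their asymptotics hold the dimension fixed. The need for a fast method, on the other hand, is greatest when the dimension is large. This leaves two questions:
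\begin{enumerate}[label=(Q\arabic*)]
\item \label{q:stat} how accurately can one coefficient be inferred when the number of covariates is comparable to, or larger than, the number of labels?
\item \label{q:comp} can a computationally efficient procedure still reach this accuracy?
\end{enumerate}
We answer both for logistic regression, the main example of an intractable PPI problem in~\cite{PPIpp}.

Let $(X,Y)\in\R^d\times[0,1]$ have law $P$. We seek the first coordinate $\ts_1$ of
\[
\ts=\arg\min_{\theta\in\R^d}\ \big\{L(\theta):=\E[\ell_\theta(X,Y)]\big\},
\qquad \ell_\theta(x,y)=\log(1+e^{x^\top\theta})-y\,x^\top\theta .
\]
The data are $n$ labeled pairs, $N$ unlabeled covariate vectors, and a black-box predictor $f$ whose error we denote by $\eps$. As in \ppipp, the logistic model need not be correct. We assume no sparsity.

\paragraph{The statistical limit.}
The answer to~\ref{q:stat} is the rate
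\begin{equation}\label{eq:rate}
r=\frac{\eps}{\sqrt n}+\eps^2\min\Big\{1,\frac{\sqrt d}{n}\Big\},
\end{equation}
which is attainable with $N=d/r^2$ unlabeled points and cannot be improved with more (Theorem~\ref{thm:stat}). So on the order of $\sqrt d$ labels determine the coefficient to any fixed accuracy. When $d=o(n)$, our estimator has the same first-order expansion that \ppipp{} has in fixed dimension.

\paragraph{The computational barrier.}
Our main result is a negative answer to~\ref{q:comp} (Theorem~\ref{thm:hard}). Take $d=n$, for instance. With $n^2$ unlabeled points there is a valid interval of length $O(n^{-1/2})$. Yet a polynomial-time valid interval of length $n^{-0.001}$ would let us learn noisy parities of every fixed size $k$ in polynomial time, with an exponent independent of $k$. It would also solve the continuous learning with errors problem in dimension $m$ in time $2^{O(\sqrt m)}$. These are reductions, so they apply to all algorithms.

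\paragraph{Predictions as a computational resource.}
In fixed dimension, better predictions reduce the variance. In high dimensions they also reduce the exponent of the running time. An order-$k$ correction has bias $O(\eps^{k+1})$ and takes time $(n+d)^{O(k)}$ when $\eps$ is at least inverse polynomial (Theorem~\ref{thm:alg}). Conversely, when $d\gg n$, reaching error $(\eps/200)^k$ is as hard as learning a noisy parity of size $k$.

Table~\ref{tab} collects the results for fixed $\eps$. The computational lower bounds are conditional on Conjecture~\ref{conj}. All other results are unconditional.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Dimension & Minimax error & Polynomial time\\
\midrule
$d=n^a$, $a<1$ & $n^{-1/2}$ & $n^{-1/2}$\\
$n/\log n\ll d\lesssim n$ & $n^{-1/2}$ & no polynomial rate\\
$d=n^a$, $1<a<2$ & $n^{a/2-1}$ & no consistent estimator\\
$d\gtrsim n^2$ & constant & constant\\
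\bottomrule
\end{tabular}
\caption{Error for one coefficient, with fixed prediction error and unlimited unlabeled data.}
\label{tab}
\end{table}

\section{Preliminaries}

We observe independent samples $(X_i,Y_i)\sim P$, $i\le n$, and $\Xt_i\sim P_X$, $i\le N$, where $n\ge2$. We can evaluate $f:\R^d\to[0,1]$. Fix constants $K\ge2$ and $R\ge7$.

\begin{definition}
The class $\cD$ consists of the laws of $X$ with $\E[XX^\top]\succeq K^{-2}I$ and $\|u^\top X\|_{L^q}\le K\sqrt q$ for all unit vectors $u$ and all $q\ge2$. For $0<\eps\le2K$, the class $\cP(\eps)$ consists of the pairs $(P,f)$ such that $P_X\in\cD$, the minimizer $\ts$ exists with $\|\ts\|\le R$, and
\[
\E\big[(Y-f(X))^2XX^\top\big]\preceq\eps^2I .
\]
\end{definition}

The last matrix bounds the covariance of the PPI rectifier. For $\eps=2K$ the condition holds for every $f$. Procedures may depend on $K$, $R$ and $\eps$. Constants $c,C>0$ depend only on $K$, $R$ and the error level $\alpha$, unless a subscript says otherwise. We clip all our estimators to $[-R,R]$.

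Write $\sigma(s)=1/(1+e^{-s})$ and
\[
G(\theta)=\E[\sigma(X^\top\theta)X],\qquad H(\theta)=\E[\sigma'(X^\top\theta)XX^\top],\qquad W_i=(Y_i-f(X_i))X_i .
\]
The target solves
\begin{equation}\label{eq:score}
G(\ts)=\mu^f+\delta,\qquad\text{where }\mu^f=\E[f(X)X]\text{ and }\delta=\E[W_i].
\end{equation}
On $\cP(\eps)$ we have $\|\delta\|\le\eps$ and $\operatorname{Cov}(W_i)\preceq\eps^2I$. The imputed and rectified losses of~\cite{PPIpp} are
\[
\widetilde L^f_N(\theta)=\frac1N\sum_{i=1}^N\ell_\theta(\Xt_i,f(\Xt_i)),
\qquad
L^{\rm PP}(\theta)=\widetilde L_N^f(\theta)-\frac1n\sum_{i=1}^n\theta^\top W_i .
\]

\subsection{The statistical limit: overview}

The unlabeled data determine $G$ and $\mu^f$, so~\eqref{eq:score} makes $\ts_1$ a nonlinear function of the mean $\delta$. When $d\gg n$ this mean cannot be estimated in norm. We instead approximate $G^{-1}$ by a polynomial and estimate the polynomial without bias. The variance depends on the squared Frobenius norms of its derivatives. For a general smooth function the $j$th of these can be as large as $d^{j-1}$. The derivatives of $G^{-1}$ are built from moments of $X$, and we show that this limits them to order $d^{j/2}$.

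That bound can fail for the empirical distribution of the unlabeled sample. We therefore search for a sub-Gaussian law whose map $G$ fits the empirical one. We have no efficient way to carry out this search, and the reductions explain why.

\subsection{The computational barrier: overview}

In our hard instances the outcome depends on the controls through one unknown direction $u$. The first covariate is either independent of the controls or depends on them through an oscillating function tied to $u$. This changes $\ts_1$, and it is hard to detect from unlabeled data alone.

The labels are the obstacle to a reduction, because they reveal a great deal about $u$. When $d=o(n)$ they even estimate it consistently. The reduction has to produce such labels without knowing $u$. We do this by generating the labeled data \emph{first}, from a provisional direction, in a way that leaves part of that direction undetermined. We then plant the hard problem in the undetermined part.

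\subsection{Related work}

Efficiency theory for PPI in fixed dimension is developed in~\cite{PPIpp,XuWittenShojaie,LeeKim}. High-dimensional versions~\cite{Ying,ZhangYeLi} treat linear regression with debiased Lasso methods.

Without sparsity, plug-in Z-estimators can lose root-$n$ consistency beyond $d\asymp\sqrt n$, and the jackknife extends this range~\cite{LinEtAl}. Higher-order expansions go further~\cite{Robins,KoltchinskiiLi}. The closest general result is that of Chang and Kuchibhotla~\cite{ChangKuchibhotla}, who obtain asymptotic normality for Gevrey-smooth functionals of a mean when $d\ll n/\log^Cn$, with polynomial-time versions for some matrix functionals. The use of U-statistics and independent blocks to estimate Taylor terms comes from this literature, and unbiased estimation of an approximating polynomial goes back at least to~\cite{LNS}. For correctly specified models with Gaussian covariates, inference is possible when $d\asymp n$~\cite{SurCandes,ChenLiuMukherjee}. The rate $n^{-1/2}+\sqrt d/n$ appears in work of Dicker~\cite{Dicker} and Kong and Valiant~\cite{KongValiant} on explained variance, a quadratic functional. Kong and Valiant also estimate classification error in a Gaussian logistic model from $O(\sqrt d)$ labels. Theorem~\ref{thm:stat} gives this rate for a coefficient, under misspecification and an unknown sub-Gaussian design.

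Average-case reductions for statistical problems were developed in~\cite{BerthetRigollet,BrennanBresler}, and Azar and Nadler~\cite{AzarNadler} give low-degree lower bounds for semi-supervised sparse classification. Our instances hide non-Gaussian structure in unknown directions, as in~\cite{DKS,CLWE}. We use the embedding of parities into Gaussian space of Klivans and Kothari~\cite{KlivansKothari}. Correlating an activation function with a parity or a periodic function is the basis of hardness results for agnostic learning~\cite{GKK,DKR,Tiegel}, and Gupte, Vafa and Vaikuntanathan~\cite{GVV} pass from discrete to continuous problems with sparse secrets. The Gaussian noise decomposition in one of our reductions is that of Brakerski and D\"ottling~\cite{BrakerskiDottling}. The new step here is to simulate, along with the hidden structure, an i.i.d.\ labeled sample that is informative about it. We know of no earlier computational lower bound for prediction-powered inference.

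\section{The minimax rate}

\begin{theorem}\label{thm:stat}
Let $r$ be the rate~\eqref{eq:rate} and let $\alpha\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item There is an estimator $\hat\theta_1$ such that, for all $(P,f)\in\cP(\eps)$,
\[
\P\Big(|\hat\theta_1-\ts_1|\le C\big(r+\sqrt{d/N}\big)\Big)\ge1-\alpha .
\]
\item If $\eps$ is fixed, $d/n\to0$ and $nd/N\to0$, then uniformly over $\cP(\eps)$,
\[
\hat\theta_1-\ts_1=\frac1n\sum_{i=1}^ne_1^\top H(\ts)^{-1}(W_i-\delta)+o_P(n^{-1/2}).
\]
\item For $d\ge2$ and any $N$, every estimator has error at least $cr$ with probability at least $1/3$ under some member of $\cP(\eps)$.
\end{enumerate}
\end{theorem}

Part (i) gives a confidence interval that is valid in finite samples. The expansion in part (ii) is that of \ppipp{} with $\lambda=1$ and $n/N\to0$~\cite[Theorem 1]{PPIpp}. Replacing $f$ by $\lambda f$ gives the expansion for any tuning parameter $\lambda\in[0,1]$.

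The proof, in Appendix~\ref{app:stat}, rests on one inequality. For a matrix $A$, let $\|A\|_4=\|AA^\top\|_F^{1/2}$ be its Schatten $4$-norm. It dominates the operator norm, equals the Euclidean norm on vectors, and has $\|I_d\|_4=d^{1/4}$.

\begin{lemma}\label{lem:schatten}
Let $P_X\in\cD$, let $\ell\ge0$, and let $A_1,\dots,A_\ell$ be matrices with $d$ rows. Then the matrix $A=\E[g(X)\,X\,(X^\top A_1\otimes\cdots\otimes X^\top A_\ell)]$ satisfies
\[
\|A\|_4\le\big(2K^2(\ell+1)\big)^{(\ell+1)/2}\,\|g(X)\|_{L^2}\prod_{i=1}^\ell\|A_i\|_4 .
\]
\end{lemma}

The same norm appears on both sides and the constant is free of $d$. We can therefore apply the inequality repeatedly along the iterates of Newton's method.

\section{The price of polynomial time}

We reduce from two testing problems. To \emph{solve} one is to answer correctly with probability at least $2/3$ under every distribution it allows. As usual in average-case reductions, arithmetic operations, elementary functions, and uniform or Gaussian draws have unit cost.

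In $\SP(m,k)$ we can draw i.i.d.\ pairs $(x,s)$ with $x$ uniform on $\{\pm1\}^m$ and $s\in\{\pm1\}$. We must decide between
\[
\E[s\mid x]=0\qquad\text{and}\qquad\E[s\mid x]=\tfrac12\textstyle\prod_{j\in J}x_j\ \text{ for some $J$ with }|J|=k .
\]
This is the sparse parity problem with noise rate $1/4$~\cite{FGKP}. The known algorithms, such as Valiant's~\cite{Valiant}, take time $m^{\Omega(k)}$. This is commonly conjectured to be necessary~\cite{KlivansKothari,GKK}, and we need only a weaker statement.

\begin{conjecture}\label{conj}
There is no constant $c$ such that, for every fixed $k$, $\SP(m,k)$ can be solved in time $O(m^c)$.
\end{conjecture}

In $\PH(m,\gamma,\beta)$, where $\gamma\ge1$ and $0<\beta\le1/2$, we can draw i.i.d.\ pairs $(\zeta,\phi)$ with $\zeta\sim\normal(0,I_m)$ and $\phi$ an angle. We must decide between
\[
\E[e^{i\phi}\mid\zeta]=0\qquad\text{and}\qquad\E[e^{i\phi}\mid\zeta]=\beta e^{iw^\top\zeta}\ \text{ for some $w$ with }\|w\|=\gamma .
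\]
Continuous learning with errors (CLWE) is the special case where $\phi$ is either uniform or equal to $w^\top\zeta$ plus Gaussian noise. Bruna, Regev, Song and Tang~\cite{CLWE} give a polynomial-time quantum reduction from worst-case lattice problems to CLWE when $\gamma$ is a large enough multiple of $\sqrt m$.

The next definition covers both estimators and intervals. The \emph{Gaussian design} is the law of $X$ with independent coordinates, the first a uniform sign and the rest standard normal.

\begin{definition}
A procedure has \emph{resolution} $\Delta$ on $\cP(\eps)$ if it is one of the following:
\begin{enumerate}[label=(\alph*)]
\item an estimator with $\P(|\hat\theta_1-\ts_1|<\Delta)\ge3/4$ throughout $\cP(\eps)$;
\item an interval with coverage at least $0.9$ throughout $\cP(\eps)$ whose length, on the members with the Gaussian design, is less than $2\Delta$ with probability at least $0.9$.
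\end{enumerate}
\end{definition}

Thus our lower bounds on the length of valid intervals hold even when the covariates happen to be independent.

\begin{theorem}\label{thm:hard}
Let $0<\eps\le1$. Suppose a procedure with resolution $\Delta$ on $\cP(\eps)$ runs in time $T$, and put $T'=T+(n+N+d)^3$. There is a numerical constant $C_0$ for which the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\PH(m,\gamma,\beta)$ can be solved in time $O(T')$ if $m\le d-3$ and
\[
\Delta\le\beta\exp\Big(-\frac{C_0\gamma}{\eps}\sqrt{1+n/d}\Big).
\]
\item $\SP(m,k)$ can be solved in time $O(T')$ if $m\le d-3$ and
\[
\Delta\le2^{-k-1}\exp\Big(-\frac{C_0}{\eps}\sqrt{k\,(1+n/d)\log(d(n+N))}\Big).
\]
\item For odd $k\ge3$, $\SP(m,k)$ can be solved in time $O(ke^kT')$ if $m\le(d-1)/(20n)$ and
\[
\Delta\le(\eps/200)^k .
\]
\end{enumerate}
\end{theorem}

We prove the theorem in Appendix~\ref{app:hard}. In the corollaries, $d=d(n)$ is polynomially bounded and efficiently computable, and a procedure may draw as many unlabeled points as its running time allows.

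\begin{corollary}\label{cor:gap}
Assume Conjecture~\ref{conj} and fix $\eps\in(0,1]$.
\begin{enumerate}[label=(\roman*)]
\item If $d\log n/n\to\infty$, no polynomial-time procedure has resolution $n^{-c}$ for any $c>0$.
\item If $d\ge n^a$ for some $a>1$, no polynomial-time procedure has resolution tending to zero.
\end{enumerate}
\end{corollary}

In the window $n/\log n\ll d\ll n$, one estimator therefore has the full first-order accuracy of \ppipp, while no tractable estimator converges at a polynomial rate.

For $d\asymp n$ the barrier also follows from a second assumption. Put $\gamma\asymp\sqrt m$ and $m=c'\log^2n$ in Theorem~\ref{thm:hard}(i), with $c'$ small. A polynomial-time procedure with resolution $n^{-c}$ then solves CLWE with constant noise in time $2^{O(\sqrt m)}$.

\begin{example}[Binary labels and an accurate classifier]\label{ex:binary}
The hard instances have labels $(1\pm\eps)/2$, which are binary when $\eps=1$. With one more covariate they can be changed so that $Y$ and $f(X)$ are both binary and $\P(Y\ne f(X))=\eps/2$; see Appendix~\ref{app:hard}. Corollary~\ref{cor:gap} thus holds even for procedures that are promised a classifier with $99\%$ accuracy.
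\end{example}

Our hard instances are misspecified. The reductions say nothing about procedures that are valid only when the logistic model is correct.

\section{Higher-order PPI}

We now describe what polynomial time can achieve. The method extends the one-step estimator of~\cite{PPIpp} to higher orders. Given a pilot $\tilde\theta$, write $H=H(\tilde\theta)$ and
\[
\Phi_\ell(u_1,\dots,u_\ell)=\E\Big[\sigma^{(\ell)}(X^\top\tilde\theta)\,X\prod_{i=1}^\ell X^\top u_i\Big].
\]
Define multilinear maps by $T_1(v)=H^{-1}v$ and
\begin{equation}\label{eq:trees}
T_j(v_1,\dots,v_j)=-H^{-1}\sum_{\ell=2}^j\frac1{\ell!}\sum_{I_1,\dots,I_\ell}\Phi_\ell\big(T_{|I_1|}(v_{I_1}),\dots,T_{|I_\ell|}(v_{I_\ell})\big).
\end{equation}
The inner sum runs over the ways to cut $(1,\dots,j)$ into $\ell$ consecutive nonempty blocks. Matching powers of $v$ shows that $T_j(v,\dots,v)$ is the degree-$j$ Taylor term of $v\mapsto G^{-1}(G(\tilde\theta)+v)$.

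\begin{algo}[Order-$k$ PPI]\label{alg}\leavevmode
\begin{enumerate}
\item On half of each sample, run $\lceil C\log N\rceil$ steps of projected gradient descent over $\{\|\theta\|\le R\}$ with step size $K^{-2}$. Use the loss $L^{\rm PP}$ if $d\le n$ and $\widetilde L_N^f$ otherwise. Call the result $\tilde\theta$.
\item Split the other labels and a further quarter of the unlabeled data into $k$ batches. On batch $i$, compute $\hat v_i=-\nabla L^{\rm PP}(\tilde\theta)$.
\item Expand~\eqref{eq:trees} fully. Form $\widehat T_j$ by replacing $H$, and each occurrence of each $\Phi_\ell$, by an average over its own batch of the remaining unlabeled data.
\item Return the first coordinate of $\tilde\theta+\sum_{j=1}^k\widehat T_j(\hat v_1,\dots,\hat v_j)$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:alg}
Each bound below holds with probability at least $1-\alpha$ throughout $\cP(\eps)$.
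\begin{enumerate}[label=(\roman*)]
\item Let $n\ge2k$ and $N\ge C_kd$. Algorithm~\ref{alg} runs in time $O_k((n+N)d^2\log N)$. For $k=1$ its error is at most $C(\eps/\sqrt n+\eps^2+\sqrt{d/N})$. For any $k$, if $n\ge\sqrt d$, its error is at most
\[
C_k\Big(r+\big(\eps\min\{1,\sqrt{d/n}\}\big)^{k+1}+\sqrt{d/N}\,\big(1+\eps^2d/n\big)^{k/2}\Big).
\]
\item For each $\eta>0$ there are an integer $k$ and an estimator, running in time $O_\eta((n+N)d)$, whose error is at most $\eta$ whenever $n\ge C_\eta\sqrt d$ and $N\ge C_\eta d(1+d/n)^k$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:alg}. Part (i), with $k=\lceil1/(1-a)\rceil$ and $N=n^2$, gives the first row of Table~\ref{tab}. By part (ii), any fixed accuracy is reachable in polynomial time when $n\gg\sqrt d$. What Theorem~\ref{thm:hard}(iii) rules out is a single exponent that serves all accuracies. Together the two theorems relate the running time to the quality of the predictions.

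\begin{corollary}\label{cor:time}
Fix $a\in(1,2)$. Let $d=\lceil n^a\rceil$ and $\eps=n^{-b}$, where $0<b\le1$. The minimax rate is attainable in time $n^{O(1/b)}$. Under Conjecture~\ref{conj}, the exponent needed to attain it tends to infinity as $b\to0$. If $\SP(m,k)$ requires time $m^{\Omega(k)}$, this exponent is $\Theta(1/b)$.
\end{corollary}

We have not determined the smallest $N$ at which the minimax rate is attainable. Our computational results also do not settle the range $n^{1-o(1)}\le d\lesssim n/\log n$.

\appendix
\section{Proofs}

We write $O_P(x)$ for a quantity that is at most $Cx$ in norm with any prescribed probability below one. Since our estimators are clipped, in proving an error bound we may assume that the bound is smaller than any given constant.

\subsection{Auxiliary results}

\begin{proof}[Proof of Lemma~\ref{lem:schatten}]
Let $X'$ be an independent copy of $X$. For a matrix $S$ and $q\ge2$, condition on $X'$ and then apply Minkowski's inequality in $L^{q/2}$ to the squared coordinates of $SX'$. This gives
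\[
\|X^\top SX'\|_{L^q}\le K\sqrt q\,\big\|\,\|SX'\|\,\big\|_{L^q}\le K^2q\,\|S\|_F .
\]
Put $S_0=AA^\top$ and $S_i=A_iA_i^\top$. Then $S_0=\E[g(X)g(X')XX'^\top\prod_{i\ge1}X^\top S_iX']$. By H\"older's inequality, with $q=2(\ell+1)$,
\[
\|S_0\|_F^2=\E\Big[g(X)g(X')\prod_{i=0}^\ell X^\top S_iX'\Big]\le\|g(X)\|_{L^2}^2\,(K^2q)^{\ell+1}\prod_{i=0}^\ell\|S_i\|_F .
\]
Divide by $\|S_0\|_F$ and take square roots.
\end{proof}

Set $\rho=2R+2$.

\begin{lemma}\label{lem:geom}
There are constants $\nu,\rho_0>0$ such that the following hold for every $P_X\in\cD$. First, $\nu I\preceq H(\theta)\preceq K^2I$ for $\|\theta\|\le\rho$. Second, let
\[
\cM=\{\mu:\|\mu-G(\theta^\circ)\|\le\rho_0\text{ for some }\|\theta^\circ\|\le R\}.
\]
Each $\mu\in\cM$ has a unique preimage $\vartheta(\mu)$ under $G$, and $\|\vartheta(\mu)-\theta^\circ\|\le\|\mu-G(\theta^\circ)\|/\nu\le1$ for any such $\theta^\circ$. Third, the $j$th derivatives of $G$ on $\R^d$ and of $\vartheta$ on $\cM$ have operator norm at most $C_j$.
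\end{lemma}

\begin{proof}
For a unit vector $u$, the Cauchy--Schwarz and Markov inequalities give $\E[(u^\top X)^2\mathbf 1\{|X^\top\theta|>t\}]\le4\sqrt2K^3\rho/t$. Choose $t$ so that this is at most $1/(2K^2)$, and take $\nu=\sigma'(t)/(2K^2)$. The upper bounds on the derivatives of $G$ follow from H\"older's inequality.

Let $\rho_0=\nu/2$. On the sphere $\|\theta-\theta^\circ\|=1$ we have $\langle G(\theta)-\mu,\theta-\theta^\circ\rangle\ge\nu-\rho_0>0$. Hence the strictly convex function with gradient $G-\mu$ has its minimizer inside this sphere, and strong convexity bounds its distance from $\theta^\circ$. Differentiating $G(\vartheta(\mu))=\mu$ repeatedly bounds the derivatives of $\vartheta$.
\end{proof}

\begin{lemma}\label{lem:unif}
Let $\widetilde G$ and $\tilde\mu^f$ be the empirical versions of $G$ and $\mu^f$ on $N\ge d$ unlabeled points. Then
\[
E_N:=\sup_{\|\theta\|\le R+1}\|\widetilde G(\theta)-G(\theta)\|+\|\tilde\mu^f-\mu^f\|
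\qquad\text{satisfies}\qquad\E[E_N]\le C\sqrt{d/N}.
\]
\end{lemma}

\begin{proof}
The second term is a variance calculation. The first is the supremum of the centered empirical process of the functions $(u^\top x)\sigma(x^\top\theta)$, where $\|u\|\le1$ and $\|\theta\|\le R+1$. Increments of these functions have sub-exponential norm at most $C(\|u-u'\|+\|\theta-\theta'\|)$. Chain from $(0,0)$ along $2^{-j}$-nets, $j\ge1$, which have at most $e^{Cdj}$ points. By Bernstein's inequality and a union bound, level $j$ contributes at most $C2^{-j}(\sqrt{dj/N}+dj/N)$ in expectation. Sum over $j$.
\end{proof}

\begin{lemma}\label{lem:link}
For $0<\eta<1/2$ there are polynomials $p_0,p_1$ of degree at most $D=\lceil C\log^2(1/\eta)\rceil$ with the following property. If $P_X\in\cD$, $\|\theta\|\le\rho$ and $U=X^\top\theta$, then for $i=0,1$ and all $\ell\ge0$,
\[
\|p_i(U)-\sigma^{(i)}(U)\|_{L^2}\le\eta,\qquad\|p_i^{(\ell)}(U)\|_{L^2}\le CD^{2\ell}.
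\]
\end{lemma}

\begin{proof}
Let $a=4K\rho\sqrt{2D}$. The functions $\sigma$ and $\sigma'$ are holomorphic and bounded by $1$ on $|\operatorname{Im}z|\le\pi/2$. This strip contains the Bernstein ellipse of $[-a,a]$ with parameter $1+1/a$. Their Chebyshev truncations $p_0,p_1$ therefore have error at most $2a(1+1/a)^{-D}\le Ce^{-c\sqrt D}$ on $[-a,a]$~\cite[Theorem 8.2]{Trefethen}. In particular $|p_i|\le2$ there, and Markov's inequality for polynomials gives $|p_i^{(\ell)}|\le2D^{2\ell}$.

A polynomial of degree at most $D$ that is bounded by $1$ on $[-a,a]$ is bounded by $(2|x|/a)^D$ outside this interval. Both claims now follow from $\|(2|U|/a)^D\|_{L^2}\le2^{-D}$.
\end{proof}

For a polynomial map $\Theta:\R^d\to\R^d$ and a base point $\mu$, write $\Theta(\mu+h)=\sum_{j\ge0}\Theta_jh^{\otimes j}$. Here $\Theta_j$ is a $d\times d^j$ matrix whose rows are symmetric tensors.

\begin{proposition}\label{prop:poly}
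Let $0<\eta\le c$ and $\Lambda=\exp(C(\log\log(1/\eta))^2)$. For every $P_X\in\cD$ there is a polynomial map $\Theta$ of degree at most $\Lambda$ such that, at every base point $\mu\in\cM$,
\[
\|\Theta(\mu)-\vartheta(\mu)\|\le C\eta\qquad\text{and}\qquad\|\Theta_j\|_4\le(\Lambda d^{1/4})^j\quad\text{for all }j\ge1 .
\]
\end{proposition}

\begin{proof}
Put $\bar G(\theta)=\E[p_0(X^\top\theta)X]$ and $\bar H(\theta)=\E[p_1(X^\top\theta)XX^\top]$. For $\|\theta\|\le\rho$, Lemma~\ref{lem:link} gives $\|\bar G-G\|+\|\bar H-H\|_\op\le C\eta$. Starting from $\theta^0=0$, define polynomial maps of $\mu$ by
\begin{equation}\label{eq:newton}
\theta^{s+1}=\theta^s-K^{-2}\sum_{i=0}^{q_s-1}\big(I-K^{-2}\bar H(\theta^s)\big)^i\big(\bar G(\theta^s)-\mu\big).
\end{equation}
We use gradient steps, with $q_s=1$, followed by Newton steps, with $q_s=q:=\lceil C\log(1/\eta)\rceil$.

\emph{Accuracy and degree.} Fix $\mu\in\cM$ and let $e_s=\|\theta^s-\vartheta(\mu)\|$, so that $e_0\le R+1$. As long as $e_s\le R+1$ we have $\|\theta^s\|\le\rho$. A gradient step then gives $e_{s+1}\le(1-\nu/K^2)e_s+C\eta$. In a Newton step, $K^{-2}$ times the matrix sum equals $H(\theta^s)^{-1}+O(\eta)$, so $e_{s+1}\le C_1(e_s^2+\eta)$ for a constant $C_1\ge1$.

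A constant number of gradient steps gives $e_s\le1/(4C_1)$. Under Newton steps, $y_s=2C_1e_s$ then starts at or below $1/2$ and obeys $y_{s+1}\le\max\{y_s^2,4C_1^2\eta\}$. Hence $e_S\le C\eta$ after $S=O(\log\log(1/\eta))$ steps in all, and $e_s\le R+1$ throughout. Let $\Theta=\theta^S$. Its degree is at most $(Dq)^S\le\Lambda$.

\emph{Coefficients.} Fix $t>0$. For a polynomial map $v$ expanded at $\mu$, let $[v]=\sum_{j\ge1}t^j\|v_j\|_4$. The identity map has seminorm $\tau=td^{1/4}$.

Let $\theta=\theta^s$, with value $\theta_0$ at the base point, and put $x=[\theta]$. Expand $p_i(X^\top\theta)$ around $X^\top\theta_0$ and apply Lemmas~\ref{lem:schatten} and~\ref{lem:link} to each term. Symmetrizing the rows multiplies a matrix on the right by an orthogonal projection, so it does not increase $\|\cdot\|_4$. With $B=CD^2$, we obtain
\[
[\bar G(\theta)]\le\sum_{\ell\ge1}(Bx)^\ell,
\qquad
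\big[(\bar H(\theta)-\bar H(\theta_0))v\big]\le\big(\|v_0\|+[v]\big)\sum_{\ell\ge1}(Bx)^\ell .
\]
Suppose $2Bqx\le1$, so that the series is at most $2Bx$. Let $v^i$ be the $i$th summand in~\eqref{eq:newton}. Since $\|I-K^{-2}\bar H(\theta_0)\|_\op\le1$, we have $\|v_0^i\|\le C$ and
\[
[v^0]\le2Bx+\tau,\qquad[v^{i+1}]\le(1+2Bx)[v^i]+CBx .
\]
Thus $[v^i]\le C(Bqx+\tau)$ for $i<q$. It follows that $[\theta^{s+1}]\le B'([\theta^s]+\tau)$, where $B'=CBq^2\ge2Bq$.

Choose $t$ so that $\tau=(2B')^{-S-1}$. By induction $[\theta^s]\le(2B')^s\tau$, and the condition $2Bqx\le1$ holds at every step. Therefore $[\Theta]\le1$, which gives $\|\Theta_j\|_4\le t^{-j}\le(\Lambda d^{1/4})^j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stat}}\label{app:stat}

\paragraph{Part (i).}
If $\eps\le n^{-1/2}$ or $\sqrt d\ge n$, then $\eps/\sqrt n+\eps^2\le2r$. In this case we use Theorem~\ref{thm:alg}(i) with $k=1$, whose proof does not rely on the present one. Otherwise $r=\eps/\sqrt n+\eps^2\sqrt d/n\ge1/n$. We may assume that $r$ and $d/N$ are small.

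Choose $Q\in\cD$ to minimize $\sup_{\|\theta\|\le R+1}\|G_Q(\theta)-\widetilde G(\theta)\|$ up to $N^{-1/2}$, where the subscript indicates the law of $X$. The maps $G_Q$ form a separable set in the supremum norm, so a measurable choice exists. Let $\hat\mu=\tilde\mu^f+\delta$. Since $P_X\in\cD$, equation~\eqref{eq:score} gives
\begin{equation}\label{eq:fit}
\sup_{\|\theta\|\le R+1}\|G_Q(\theta)-G(\theta)\|\le2E_N+N^{-1/2},
\qquad\|\hat\mu-G_Q(\ts)\|\le3E_N+N^{-1/2}.
\end{equation}
Condition on the unlabeled data, on the event that the last bound is at most $C\sqrt{d/N}\le\rho_0/2$. By Lemma~\ref{lem:unif} this event has probability at least $1-\alpha/2$. On it, the ball of radius $\rho_0/2$ around $\hat\mu$ lies in $\cM_Q$.

Apply Proposition~\ref{prop:poly} to $Q$ with $\eta=r^2$, and let $F$ be the first coordinate of $\Theta$. As $r$ is small, $\Lambda\le r^{-1/10}\le n$. By Lemma~\ref{lem:geom},
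\begin{equation}\label{eq:bias}
|F(\hat\mu)-\ts_1|\le C\big(r^2+\sqrt{d/N}\big).
\end{equation}
Write $F(\tilde\mu^f+h)=\sum_jc_jh^{\otimes j}$. Let $U_j(W)$ be the average of $W_{i_1}\otimes\cdots\otimes W_{i_j}$ over distinct indices. Our estimator is
\[
\hat\theta_1=\sum_{j\le\Lambda}c_jU_j(W).
\]
Substituting $W_i=\delta+\xi_i$ and expanding gives $\hat\theta_1=F(\hat\mu)+\sum_{j\ge1}F_jU_j(\xi)$, where the $F_j$ are the coefficients of $F$ at $\hat\mu$. These terms are centered and mutually orthogonal, and
\begin{equation}\label{eq:var}
\E\big[(F_jU_j(\xi))^2\big]\le\binom nj^{-1}\eps^{2j}\|F_j\|^2 .
\end{equation}
Since $\binom nj\ge(n/\Lambda)^j$ for $j\le\Lambda$, the terms with $j\ge3$ have total variance at most
\begin{equation}\label{eq:tail}
\sum_{j\ge3}\big(\Lambda^3\eps^2\sqrt d/n\big)^j\le\sum_{j\ge3}r^{0.7j}\le2r^{2.1}.
\end{equation}

For $j=1,2$ we need bounds without $\Lambda$. Fix a unit vector $u$, and let $\varphi(s)=(F-e_1^\top\vartheta_Q)(\hat\mu+su)$ for $|s|\le\rho_0/2$. Then $|\varphi|\le C\eta$. Along this segment $F$ is a bounded polynomial of degree at most $\Lambda$, so Markov's inequality for polynomials gives $|\varphi'''|\le C\Lambda^6$. Central differences with step $\eta^{1/3}$ now give
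\begin{equation}\label{eq:deriv}
|\varphi'(0)|+|\varphi''(0)|\le C\Lambda^6\eta^{1/3}\le Cr^{1/15}.
\end{equation}
By Lemma~\ref{lem:geom}, $\|F_1\|\le C$, and $F_2$, viewed as a symmetric matrix, has operator norm at most $C$. Hence $\|F_2\|^2\le Cd$. By~\eqref{eq:var} and~\eqref{eq:tail} the variance of $\hat\theta_1$ is at most $Cr^2$. Chebyshev's inequality and~\eqref{eq:bias} finish the proof.

\paragraph{Part (ii).}
Here $r\asymp n^{-1/2}$. The bias~\eqref{eq:bias}, the term $j=2$ and the tail~\eqref{eq:tail} each contribute $o_P(n^{-1/2})$. The second derivatives of $G$ and $G_Q$ are bounded, so~\eqref{eq:fit} and a finite difference give $\|H_Q(\ts)-H(\ts)\|_\op=O_P((d/N)^{1/4})$. Also $\vartheta_Q(\hat\mu)=\ts+o_P(1)$. With~\eqref{eq:deriv}, this shows that $F_1=e_1^\top H(\ts)^{-1}+o_P(1)$ in Euclidean norm. As $F_1$ is independent of the labeled data, the expansion follows.

\paragraph{Part (iii).}
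The classes are nested, so we may assume that $\eps$ is below a small numerical constant. Let $X=(S,Z)$ have the Gaussian design. Take $f(X)=1/2+S/4$ and $Y=f(X)+\eps Y'$ with $Y'\in\{\pm1\}$. Under the null, $\E[Y'\mid X]=0$ and $\ts_1=\log3$. The unlabeled data have the same law under the null and both alternatives below.

First take $\E[Y'\mid X]=\beta S$ with $\beta=c/\sqrt n$. Then $\sigma(\ts_1)=3/4+\eps\beta$, and the $\chi^2$-divergence from the null is $(1+\beta^2)^n-1$.

Next take $\E[Y'\mid X]=\beta\sin(v^\top Z)$ with $\beta^2=c\min\{1,\sqrt d/n\}$ and $v$ uniform on $\{\pm(d-1)^{-1/2}\}^{d-1}$. Then $\ts=(a,bv)$, where, for $t\sim\normal(0,1)$,
\[
\E[\sigma(a+bt)]=3/4,\qquad b\,\E[\sigma'(a+bt)]=\eps\beta e^{-1/2}.
\]
The implicit function theorem gives $b\asymp\eps\beta$ and $a=\log3+b^2/4+o(b^2)$. Let $v'$ be an independent copy of $v$. Since $v^\top v'$ is symmetric, the mixture over $v$ has
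\[
1+\chi^2=\E\big[(1+\beta^2e^{-1}\sinh(v^\top v'))^n\big]\le\E\big[\cosh(n\beta^2v^\top v')\big]\le\exp\Big(\frac{n^2\beta^4}{2(d-1)}\Big).
\]
For small $c$, both alternatives lie in $\cP(\eps)$ and are within total variation $1/3$ of the null. Le Cam's method gives the two terms of $r$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\paragraph{The hard distributions.}
Let $p=d-1$. For a unit vector $u\in\R^p$ and an odd function $\chi:\R^p\to[-\frac12,\frac12]$, define $P_{u,\chi}$ as follows. Draw $Z\sim\normal(0,I_p)$, and let a fair coin choose how to draw two signs $S$ and $Y'$.
\begin{itemize}
\item Type I: $S$ is an independent uniform sign, and $Y'=\sign(u^\top Z+\xi)$ with $\xi\sim\normal(0,1)$.
\item Type II: $Y'$ is an independent uniform sign, and $\E[S\mid Z]=\chi(Z)$.
\end{itemize}
Set $X=(S,Z)$, $Y=(1+\eps Y')/2$ and $f\equiv1/2$. The null is $\chi=0$, which has the Gaussian design. We use two alternatives:
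\begin{align*}
\chi^{\rm per}(z)&=\beta\sin(\Gamma u^\top z), &&\Gamma\ge1,\\
\chi^{\rm par}(z)&=\tfrac12\textstyle\prod_{l=1}^k\sign(v_l^\top z), &&u=(v_1+\dots+v_k)/\sqrt k .
\end{align*}
In the second, $k\ge3$ is odd and $V=(v_1,\dots,v_k)$ is an orthonormal frame.

\begin{lemma}\label{lem:sep}
All these instances belong to $\cP(\eps)$. Under the null, $\ts_1=0$. Under $\chi^{\rm per}$, $|\ts_1|\ge2\beta e^{-22\Gamma/\eps}$. Under $\chi^{\rm par}$, $|\ts_1|\ge2(\eps/200)^k$.
\end{lemma}

\begin{proof}
Relative to the Gaussian design, $X$ has density $1+S\chi(Z)/2\in[\frac34,\frac54]$. So $\frac34I\preceq\E[XX^\top]\preceq\frac54I$, which also gives the condition on $Y-f(X)$. The moment condition holds because $|S|=1$ and $Z$ is standard normal.

We have $\E[X]=0$ and $\E[XY]=(0,\eps\kappa u)$ with $\kappa=1/(4\sqrt\pi)$. For $\theta=(a,\theta_Z)$ put $M=\max\{|a|,\sqrt{2/\pi}\,\|\theta_Z\|\}$. Jensen's inequality and the density bound give $\E|X^\top\theta|\ge\frac34M$. Hence
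\[
L(\theta)=\E\big[\log(2\cosh(X^\top\theta/2))\big]-\eps\kappa u^\top\theta_Z\ge\tfrac38M-\tfrac1{4\sqrt2}M\ge M/6 .
\]
As $L(0)=\log2$, the minimizer exists and has $\|\ts_Z\|\le6$ and $\|\ts\|\le7$.

The minimizer is unique, so it is fixed by the symmetries of $L$. For $\chi=0$ and $\chi^{\rm per}$, these include the orthogonal maps of $Z$ that fix $u$. For $\chi^{\rm par}$, they include those that permute the $v_l$. In each case $\ts=(a,bu)$. Under the null, flipping $S$ is also a symmetry, so $a=0$.

With $t=u^\top Z$, the score equations are
\[
\E[S\sigma(aS+bt)]=0,\qquad\E[t\,\sigma(aS+bt)]=\eps\kappa .
\]
If $|a|\ge\eps/2$, both claimed bounds hold, so assume otherwise. The function $\sigma$ is $\frac14$-Lipschitz, $\sigma(aS)=\frac12+S(\sigma(a)-\frac12)$, and $|\E[tS]|\le\frac14$. The second equation thus gives $\eps\kappa\le|b|/4+|a|/16$, so $\eps/3\le|b|\le6$. The first gives $|a|\ge4|\E[S\sigma(bt)]|=2|\E[\chi(Z)\sigma(bt)]|$. By the classical formula $\sigma(x)-\frac12=\int_0^\infty\sin(\omega x)/\sinh(\pi\omega)\,d\omega$,
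\begin{equation}\label{eq:fourier}
|a|\ge2\,\bigg|\int_0^\infty\frac{\E[\chi(Z)\sin(\omega|b|t)]}{\sinh(\pi\omega)}\,d\omega\bigg| .
\end{equation}

For $\chi^{\rm per}$ the numerator is $\frac\beta2(e^{-(\Gamma-\omega|b|)^2/2}-e^{-(\Gamma+\omega|b|)^2/2})\ge0$. It is at least $0.23\beta$ when $\omega|b|\in[\Gamma,\Gamma+1]$. Therefore $|a|\ge0.15\beta e^{-6\pi\Gamma/\eps}\ge2\beta e^{-22\Gamma/\eps}$.

For $\chi^{\rm par}$ the variables $v_l^\top Z$ are independent, so the numerator is $\frac12(-1)^{(k-1)/2}\psi(\omega|b|/\sqrt k)^k$, where
\[
\psi(y)=\E[\sin(y|t|)]=\sqrt{2/\pi}\,e^{-y^2/2}\int_0^ye^{x^2/2}\,dx .
\]
This function is positive for $y>0$ and is at least $0.48y$ for $y\le1$. Restricting~\eqref{eq:fourier} to $\omega\in[\sqrt k/12,\sqrt k/6]$ gives $|a|\ge\frac{\sqrt k}6e^{-\pi\sqrt k/6}(\eps/75)^k\ge2(\eps/200)^k$.
\end{proof}

A procedure with resolution $\Delta$ yields a test. For an estimator, reject if $|\hat\theta_1|\ge\Delta$. For an interval, reject if it contains a point of modulus at least $2\Delta$. This test errs with probability at most $1/4$ under every null and under every alternative with $|\ts_1|\ge2\Delta$. It therefore suffices to turn samples of the source problem into a data set within total variation $1/12$ of a mixture of nulls, or of such alternatives, respectively.

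We choose the type of each data point by a fair coin. Unlabeled points of type I have the Gaussian design, and the labels of type II points are independent signs. Two things remain to be generated: $n$ labeled pairs $(Z_i,Y_i')$ of type I, and a supply of pairs $(S,Z)$ of type II. The next lemma lets us generate the labeled pairs before the hidden directions are fixed.

\begin{lemma}\label{lem:swap}
Let $\cF$ be a $\sigma$-field, and let $E\subset\R^p$ be an $\cF$-measurable subspace with projection $\Pi$. Let $V$ and $V'$ be random orthonormal $k$-frames such that $\Pi V=\Pi V'$ is $\cF$-measurable. Suppose their conditional laws given $\cF$ are both invariant under the orthogonal maps that fix $E$ pointwise. Then these conditional laws are equal.
\end{lemma}

\begin{proof}
The matrix $\Pi V$ determines the Gram matrix of $(I-\Pi)V$. So the compact group in question acts transitively on the frames with a given projection, and they carry only one invariant probability measure.
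\end{proof}

Each reduction below aborts with small probability. We analyze an ideal run that, instead of aborting, keeps the provisional directions and draws whatever is missing from the correct law. The real and ideal outputs differ in total variation by at most the probability of aborting.

\paragraph{Part (i).}
Let $n'=10^4(\sqrt n+\sqrt p)^2$ and $\Gamma=C_1\gamma\sqrt{1+n/d}$, where $C_1\ge1$ is a large numerical constant.
\begin{enumerate}
\item Draw a uniform unit vector $u'\in\R^p$. Set $y=u'+g/\sqrt{n'}$ with $g\sim\normal(0,I_p)$. Let $\bar u$ be the projection of $u'$ onto the line through $y$.
\item Draw an $n\times p$ standard Gaussian matrix $\mathbf Z$ with rows $Z_i^\top$. Abort if $\|\mathbf Z\|_\op^2>n'$. Otherwise draw $\xi'\sim\normal(0,I_n-\mathbf Z\mathbf Z^\top/n')$ and set $Y_i'=\sign(Z_i^\top y+\xi_i')$.
\item Abort if $\Gamma^2(1-\|\bar u\|^2)<\gamma^2$. Otherwise let $\lambda=(\Gamma^2(1-\|\bar u\|^2)-\gamma^2)^{1/2}$, and draw a uniform orthonormal frame $(M,o)\in\R^{p\times(m+1)}$ in $y^\perp$.
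\item Convert each sample $(\zeta,\phi)$ into a type II pair. Set $Z=M\zeta+(I-MM^\top)g'$ with a fresh $g'\sim\normal(0,I_p)$, and draw a sign $S$ with mean $\sin(\phi+(\Gamma\bar u+\lambda o)^\top Z)$.
\end{enumerate}

We first bound the probability of aborting. Since $\E\|\mathbf Z\|_\op\le\sqrt n+\sqrt p$, step 2 aborts with probability at most $0.01$. Let $g_\perp$ be the component of $g$ orthogonal to $u'$. Then $1-\|\bar u\|^2=\|g_\perp\|^2/(n'\|y\|^2)$. Here $\|g_\perp\|^2\sim\chi^2_{p-1}$ and $\E\|y\|^2\le2$, so the ratio is at least $cp/(n+p)$ with probability $0.98$. For large $C_1$, the total probability of aborting is at most $0.03$.

Given $(u',\mathbf Z)$, the vector $\mathbf Zy+\xi'$ has law $\normal(\mathbf Zu',I_n)$. So, given $u'$, the pairs $(Z_i,Y_i')$ of the ideal run are i.i.d.\ of type I with direction $u'$. In step 4, $Z$ is standard normal. Under the null $\E[S\mid Z]=0$, and the output is a sample from $P_{u',0}$.

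Under the alternative, with secret $w$, define
\[
u=\bar u+(Mw+\lambda o)/\Gamma .
\]
This is a unit vector by the choice of $\lambda$. Conditionally on steps 1--3, the type II pairs are i.i.d.\ with
\[
\E[S\mid Z]=\operatorname{Im}\big(\beta e^{iw^\top M^\top Z}e^{i(\Gamma\bar u+\lambda o)^\top Z}\big)=\beta\sin(\Gamma u^\top Z).
\]
Apply Lemma~\ref{lem:swap} to $u$ and $u'$ on the event of not aborting, with $E=\operatorname{span}(y)$ and $\cF$ generated by $(\mathbf Z,\xi',y,\bar u)$. Both vectors project to $\bar u$. The law of $u$ is invariant because $(M,o)$ is uniform. The law of $u'$ is invariant because its density given $y$ is proportional to $e^{n'y^\top u'}$, and $(\mathbf Z,\xi')$ is independent of $(u',y)$.

The labeled pairs are $\cF$-measurable, so their joint law with $u$ equals their joint law with $u'$. Given $u$, the ideal output is therefore exactly a sample from $P_{u,\chi^{\rm per}}$. Lemma~\ref{lem:sep} proves part (i) for any $C_0\ge22C_1$.

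\paragraph{Part (ii).}
We reduce $\SP$ to $\PH$. Let $\tau^2=2\log(100m(n+N))$. Given a sample $(x,s)$, draw a uniform angle $\omega$. Draw the coordinates $\zeta_j$ independently from the densities proportional to
\[
e^{-z^2/2}\big(1+x_j\cos(\tau z-\omega)\big),
\]
and define $\phi$ by $e^{i\phi}=se^{ik\omega}$. Rejection sampling takes $O(1)$ expected trials per coordinate. We cap the total number of trials at $O(m(n+N))$, which fails with probability at most $0.01$.

Compare this with a second experiment. There, $\omega$ and $\zeta\sim\normal(0,I_m)$ are independent, the signs $x_j$ are conditionally independent with means $\cos(\tau\zeta_j-\omega)$, and $s$ is drawn from $x$ as in $\SP(m,k)$. The conditional law of $(\zeta,s)$ given $(\omega,x)$ is the same in both experiments. Given $\omega$, the $x_j$ are i.i.d.\ with mean $0$ in the first and mean $e^{-\tau^2/2}\cos\omega$ in the second. Over $n+N$ samples, the total variation distance is thus at most $(n+N)me^{-\tau^2/2}=0.01$.

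In the second experiment $\E[e^{i\phi}\mid\zeta]=0$ under the null. Under the alternative,
\[
\E[e^{i\phi}\mid\zeta]=\frac12\cdot\frac1{2\pi}\int_0^{2\pi}e^{ik\omega}\prod_{j\in J}\cos(\tau\zeta_j-\omega)\,d\omega=2^{-k-1}\exp\Big(i\tau\sum_{j\in J}\zeta_j\Big).
\]
This is an instance of $\PH(m,\tau\sqrt k,2^{-k-1})$. Apply the reduction of part (i) and enlarge $C_0$. The total loss in variation is at most $0.05<1/12$.

\paragraph{Part (iii).}
Fix a coloring $\pi:\{1,\dots,m\}\to\{1,\dots,k\}$.
\begin{enumerate}
\item Draw a uniform orthonormal $k$-frame $V'$, and let $u'=(v_1'+\dots+v_k')/\sqrt k$. Draw $n$ type I pairs with $Y_i'=\sign(Z_i^\top u'+\xi_i)$. Let $\Pi$ project onto $E=\operatorname{span}(Z_1,\dots,Z_n)$.
\item Let $A$ be the $p\times m$ matrix whose $j$th column is $\Pi v'_{\pi(j)}$. Abort if $\|A\|_F>1$. Otherwise factor $I_m-A^\top A=B^\top B$, draw a uniform orthonormal $m$-frame $O$ in $E^\perp$, and set $M=A+OB$.
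\item Convert each sample $(x,s)$ into a type II pair. Set $\zeta_j=x_j|g_j|$, $Z=M\zeta+(I-MM^\top)g'$ and $S=s$, where $g$ and $g'$ are fresh standard normal vectors.
\end{enumerate}

The frame $O$ exists because $n+m\le p$. The probability of aborting is at most $\E\|A\|_F^2=mn/p\le1/20$. Since $A^\top O=0$, we have $M^\top M=I_m$, so $Z$ is standard normal. Under the null, the output is a sample from $P_{u',0}$.

Now suppose that the secret $J$ has one element of each color. Let $V$ consist of the columns of $M$ indexed by $J$, ordered by color. Given steps 1 and 2, the type II pairs are i.i.d.\ with $\E[S\mid Z]=\frac12\prod_l\sign(v_l^\top Z)$. Whichever set $J$ is, we have $\Pi V=\Pi V'$. Apply Lemma~\ref{lem:swap} with $\cF$ generated by the $Z_i$, the $\xi_i$ and $\Pi V'$. The labeled pairs are $\cF$-measurable, because $Z_i^\top u'=Z_i^\top\Pi u'$. Hence, given $V$, the ideal output is exactly a sample from $P_{u,\chi^{\rm par}}$.

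By Lemma~\ref{lem:sep}, the test rejects with probability at most $0.3$ under the null, for every coloring. It rejects with probability at least $0.7$ when $J$ receives all $k$ colors. We finish by color coding~\cite{AYZ}. A uniform coloring gives $J$ all the colors with probability $k!/k^k\ge e^{-k}$. Try $\lceil3e^k\rceil$ colorings, take a majority of $O(k)$ independent runs for each, and reject if any majority rejects. \qed

\paragraph{Details for Example~\ref{ex:binary}.}
Append an independent standard normal covariate $Z_0$, and let $f(X)$ indicate that $|Z_0|$ exceeds its median. Set $Y=(1+Y')/2$ with probability $\eps$, and $Y=f(X)$ otherwise. Then $\P(Y\ne f(X))=\eps/2$. Since $\E[f(X)X]=0$, the vector $\E[XY]$ only gains a zero coordinate. The coefficient of $Z_0$ vanishes by symmetry, and the other coefficients are unchanged. Every reduction above can generate these data.

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

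Fix $\tilde\theta$ with $\|\tilde\theta\|\le R$, and let $H=H(\tilde\theta)$. A \emph{tree} is a multilinear map $T(v_1,\dots,v_j)$ built from its arguments, each used once, by finitely many operations of the forms
\[
u\mapsto H^{-1}u\qquad\text{and}\qquad(u_1,\dots,u_\ell)\mapsto\E\Big[g(X)X\prod_{i=1}^\ell X^\top u_i\Big],
\]
where $\ell\ge0$ and $g$ is bounded. Its empirical version $\widehat T$ replaces $H$, and each expectation, by an average over its own batch of at least $cN$ unlabeled points. In the next lemma, constants may depend on the shape of the tree and the bounds on the functions $g$.

\begin{lemma}\label{lem:tree}
Let $\hat v_1,\dots,\hat v_j$ be independent of each other and of the batches. Suppose each has mean $v$ and covariance at most $s^2I$, where $\|v\|\le C$ and $s^2\sqrt d\le C$. If $N/d$ exceeds a large enough constant, then
\[
e_1^\top\big(\widehat T(\hat v_1,\dots,\hat v_j)-T(v,\dots,v)\big)=O_P\Big(s+s^2\sqrt d+\sqrt{d/N}\,(1+ds^2)^{j/2}\Big).
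\]
\end{lemma}

\begin{proof}
Write $\hat v_i=v+\xi_i$ and expand $e_1^\top T(\hat v_1,\dots,\hat v_j)$. Each operation has bounded operator norm, so a term with one noise argument has $L^2$ norm at most $Cs$. For a term with $i\ge2$ noise arguments, fix the other arguments at $v$ and view $T$ as a $d\times d^i$ matrix. Induction with Lemma~\ref{lem:schatten} bounds its Schatten $4$-norm by $Cd^{i/4}$. The term therefore has $L^2$ norm at most $C(sd^{1/4})^i\le Cs^2\sqrt d$.

It remains to compare $\widehat T$ with $T$. Sub-Gaussian covariance estimation~\cite[Section 4.7]{Vershynin} gives $\|\widehat H-H\|_\op=O_P(\sqrt{d/N})$, and the same bound follows for the inverses. The batch used for an expectation is independent of its inputs $u_i$. Given these inputs, its mean squared error is at most $C(d/N)\prod_i\|u_i\|^2$. Induction over the tree gives
\[
\|(\widehat T-T)(\hat v_1,\dots,\hat v_j)\|=O_P\Big(\sqrt{d/N}\prod_i\|\hat v_i\|\Big).
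\]
Finally, $\E\|\hat v_i\|^2\le C+ds^2$.
\end{proof}

\paragraph{Part (i).}
Put $\pi_0=\eps\min\{1,\sqrt{d/n}\}+\sqrt{d/N}$, which we may assume is small. By Lemma~\ref{lem:unif}, the gradient used in step 1 of Algorithm~\ref{alg} differs from $\nabla L$ by $O_P(\pi_0)$, uniformly on the ball. An exact projected gradient step contracts the distance to $\ts$ by the factor $1-\nu/K^2$. Hence $\|\tilde\theta-\ts\|=O_P(\pi_0)$.

Condition on $\tilde\theta$ and put $v=G(\ts)-G(\tilde\theta)$, so that $\|v\|=O_P(\pi_0)$. When $\|v\|\le\rho_0$, the segment from $G(\tilde\theta)$ to $G(\ts)$ lies in $\cM$. Taylor's theorem and Lemma~\ref{lem:geom} then give
\[
\Big\|\ts-\tilde\theta-\sum_{j=1}^kT_j(v,\dots,v)\Big\|\le C_k\|v\|^{k+1}.
\]
The $\hat v_i$ are independent, with mean $v$ and covariance at most $s^2I$, where $s^2=C_k(\eps^2/n+1/N)$. Each $T_j$ is a fixed linear combination of trees. When $n\ge\sqrt d$, Lemma~\ref{lem:tree} gives the stated bound.

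For $k=1$ and arbitrary $d$, condition also on $\widehat H$. Then $e_1^\top\widehat H^{-1}\hat v_1$ has mean $e_1^\top H^{-1}v+O_P(\sqrt{d/N})$ and standard deviation $O_P(s)$, which gives the claim.

As for the running time, each gradient step and each empirical expectation costs $O((n+N)d)$. Forming and inverting $\widehat H$ costs $O(Nd^2)$.

\paragraph{Part (ii).}
Apply Proposition~\ref{prop:poly} to $P_X$, with accuracy such that $\|\Theta(\E[XY])-\ts\|\le\eta/2$. Expanding~\eqref{eq:newton} writes $\Theta(\mu)$ as a linear combination of trees evaluated at $(\mu,\dots,\mu)$. These trees have $g\equiv1$ and do not use $H^{-1}$. Their shapes and coefficients depend only on $\eta$, $K$ and $R$. Let $k$ be the largest number of arguments of any of them.

On each of $k$ disjoint batches, estimate $\E[XY]$ by the average of the $W_i$ plus the average of the $f(\Xt_i)\Xt_i$. Evaluate the empirical trees at these estimates. Lemma~\ref{lem:tree} applies with $s^2=O_\eta(1/n+1/N)$. Under the stated conditions on $n$ and $N$, with $C_\eta$ large, the resulting error is at most $\eta/2$. \qed

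\subsection{Proofs of Corollaries~\ref{cor:gap} and~\ref{cor:time}}

A procedure that runs in time $T$ reads at most $T$ unlabeled points, so we may take $N\le T$. Also, $\SP(m,k)$ reduces to $\SP(m+1,k+1)$: append a uniform sign to $x$ and multiply $s$ by it. So it is enough to consider odd $k\ge3$.

For Corollary~\ref{cor:gap}(i), note that $(1+n/d)\log n=o(\log^2n)$. For each fixed $k$, the threshold in Theorem~\ref{thm:hard}(ii) is therefore $n^{-o(1)}$, and it eventually exceeds $n^{-c}$. Given a large $m$, take $n=m^2$, so that $d\ge m+3$. We then solve $\SP(m,k)$ in polynomial time with an exponent independent of $k$, contrary to Conjecture~\ref{conj}. For Corollary~\ref{cor:gap}(ii), take $n=\lceil(40m)^{1/(a-1)}\rceil$ and argue in the same way from Theorem~\ref{thm:hard}(iii).

For the upper bound in Corollary~\ref{cor:time}, apply Theorem~\ref{thm:alg}(i) with $k=\lceil1/(2b)\rceil$ and $N=\lceil d(1+d/n)^k/r^2\rceil=n^{O(1/b)}$. For the lower bound, note that $r=O(n^{a/2-1})$. Hence $r=o((\eps/200)^k)$ for every fixed $k<(1-a/2)/b$. By Theorem~\ref{thm:hard}(iii), a procedure with resolution $O(r)$ solves $\SP(m,k)$ with $m\asymp n^{a-1}$ for all such odd $k\ge3$, in time $O_k((T+n+d)^3)$. Both claims about the exponent follow. \qed

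\end{document}
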